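# Strong Duality with Sharp Multiplier Regularity for Nondifferentiable Multiobjective Variational Problems of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolfe and Mond-Weir type duals are studied for multiobjective variational problems of order $r$ whose objectives contain square roots of positive semidefinite quadratic forms. Earlier strong duality theorems assert that the multipliers of these terms are piecewise smooth. We show that this fails even for $C^\infty$ convex data, and we determine the Sobolev regularity that holds instead. The forms are assumed smooth and of constant rank. At the instants where the solution has contact of order $r$ with the kernel of a form, we require inactive constraints, a common kernel condition, a Legendre condition, and integrands with $C^{r+k}$ gradients. The value of a regular efficient solution is then attained in both duals with square root multipliers in $H^s$ for every $s<k/(2k+2)$. For each $r\ge2$ this bound cannot be raised. For $C^\infty$ data the exact range is $s<1/2$.

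**2020 Mathematics Subject Classifications:** Primary 90C46, 49N60; Secondary 90C29, 49N15.

**Key Words and Phrases:** Multiobjective variational problem; Wolfe dual; Mond-Weir dual; Regularity of multipliers; Fractional Sobolev space; Chattering.

## 1. Introduction

Duality for continuous programs containing the square root of a quadratic form was developed by Chandra, Craven and Husain [7], and duality for multiobjective variational problems by Bector and Husain [2]. Kim and Kim [15] combined the two settings. In [13], Husain, Ahmed and Mattoo admitted second derivatives. Their strong duality theorems [13, Theorems 4.2 and 5.2] attach to an efficient solution a dual point with the same objective vector. Each term $(x^TB^ix)^{1/2}$ is represented there by a multiplier $z^i$, which is piecewise smooth according to [13, Theorem 3.1]. Husain and Mattoo [14] carried this over to a mixed dual. More recently, Antczak, Arana-Jiménez and Treanţă [1] treated fractional control problems under generalized univexity.

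The usual separation argument gives only measurable multipliers, and they can oscillate badly. Berkovitz and Pollard [4] met infinitely many switchings in a problem involving $\ddot x^2+|x|$. Related oscillations were studied by Brunovský and Mallet-Paret [6], and Hildebrand, Lokutsievskiy and Zelikin [12] found chaotic switching for vector controls. On the positive side, Hager [11] proved Lipschitz continuity of multipliers for smooth convex problems. Boarotto and Sigalotti [5] described the switching times of time-optimal controls for generic single-input systems. We know of no earlier result that gives positive Sobolev regularity of the $z^i$ in the present class of problems.

In this paper we prove strong duality with the best possible Sobolev threshold for the $z^i$, under hypotheses (H₁)–(H₄) of Section 3. The threshold is
$$s_k=\frac{k}{2k+2}\quad(k=1,2,\dots),\qquad s_\infty=\frac12 ,$$
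where $k$ measures the smoothness of the data. It does not depend on the order $r\ge2$, and no genericity or analyticity is assumed. The example showing sharpness also disproves the piecewise smoothness asserted in [13]. Thus our theorem replaces that assertion, and it needs hypotheses not made there. Two further examples show that without them all Sobolev regularity can be lost.

The existence of measurable multipliers and the weak duality theorems are standard, and are included for completeness. The new results are Theorem 3.2, the resulting strong duality Theorems 4.2 and 5.2, and the sharpness Theorem 4.3. Our covering argument is in the spirit of Federer's dimension reduction [9] and its quantitative form by Cheeger and Naber [8]. The use of energy estimates to make a solution of a higher order equation vanish on an interval goes back at least to Bernis [3].

## 2. Pre-requisites

Let $I=[a,b]$, $r\ge1$, $P=\{1,\dots,p\}$, and let $D$ denote differentiation. Put
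$$X=\{x\in C^r(I,\mathbb R^n): D^jx(a)=D^jx(b)=0,\ 0\le j<r\}.$$
For a function $f$ on $I\times\mathbb R^{n(r+1)}$ write $f[x](t)=f(t,x(t),\dots,D^rx(t))$. Its gradient in the argument $D^jx$ is $f_j$, and the blocks of its Hessian are $f_{ij}$. Vector inequalities are componentwise. A vector $u$ *dominates* $v$ if $u\le v$ and $u\neq v$. For $0<s<1$, $H^s(I)$ consists of the $z\in L^2$ with
$$\iint_{I\times I}|z(t)-z(t')|^2\,|t-t'|^{-1-2s}\,dt\,dt'<\infty .$$

The primal problem is

**(VP)** Minimize $F(x)=(F^1(x),\dots,F^p(x))$ subject to $x\in X$ and $g[x](t)\le0$ for $t\in I$, where
$$F^i(x)=\int_I\big(f^i[x]+(x^TB^ix)^{1/2}\big)\,dt .$$

Here the real functions $f^i$ and the $\mathbb R^m$-valued function $g$ are $C^1$. The matrices $B^i(t)$ are continuous, symmetric and positive semidefinite. The problem of [13] has $r=2$.

**Definition 2.1.** Let $\eta:X\times X\to X$. A differentiable functional $\Phi$ is *pseudoinvex* with respect to $\eta$ if $\Phi'(u)\eta(x,u)\ge0$ implies $\Phi(x)\ge\Phi(u)$. It is *quasi-invex* if $\Phi(x)\le\Phi(u)$ implies $\Phi'(u)\eta(x,u)\le0$.

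**Definition 2.2.** A feasible $\bar x$ is *efficient* if $F(x)$ dominates $F(\bar x)$ for no feasible $x$. It is *properly efficient* [10] if, in addition, there is $\beta>0$ with this property: whenever $x$ is feasible and $F^i(x)<F^i(\bar x)$, some $j$ satisfies $F^i(\bar x)-F^i(x)\le\beta\,(F^j(x)-F^j(\bar x))$.

Let $G(\xi)=g[\bar x]+\sum_jg_j[\bar x]^TD^j\xi$, and let $dF^i(\xi)$ be the one-sided directional derivative of $F^i$ at $\bar x$. It is sublinear in $\xi$.

**Definition 2.3.** An efficient solution $\bar x$ is *regular* if one of the following holds.

1. It is properly efficient, and $G(\xi)<0$ on $I$ for some $\xi\in X$.
2. For each $j\in P$ there is $\xi\in X$ with $G(\xi)<0$ on $I$ and $dF^i(\xi)<0$ for all $i\ne j$.

Two lemmas will be needed. A *cutoff* is a function $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$. The first lemma is a standard inequality of Gårding type.

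**Lemma 2.1.** *Let $a_{ij}$, $0\le i,j\le r$, be bounded matrix functions on $(-1,1)$, with $a_{rr}$ uniformly positive definite. For a cutoff $\chi$ and $u\in H^r(-1,1)$ put $\|u\|_\chi=\sum_{j=0}^r\|\chi^jD^ju\|_{L^2}$. Then*
$$\sum_{i,j}\int D^i(\chi^{2r}u)\cdot a_{ij}D^ju\ \ge\ c\|u\|_\chi^2-C\|u\|_{L^2}^2 ,$$
*where $c,C>0$ depend only on $r$, $\chi$ and the bounds on the coefficients.*

*Proof.* Let $b_j=\|\chi^jD^ju\|_{L^2}$. By Leibniz' rule, the left side is at least $cb_r^2-C\sum_{(j,l)\ne(r,r)}b_jb_l$. Integration by parts gives $b_j^2\le b_{j-1}b_{j+1}+Cb_{j-1}b_j$ for $0<j<r$. By induction, $b_j\le\varepsilon b_r+C_\varepsilon b_0$ for $j<r$, and the result follows. ∎

For the second lemma, let $U$ be a compact interval, $k\ge1$ an integer, and $w$ a continuous vector function on $U$. Let $\zeta$ be a bounded measurable vector function on $U$, extended by zero. For $J=[t_J-\ell,t_J+\ell]\subset U$, let $J/2$ and $J/4$ be the concentric intervals of half-lengths $\ell/2$ and $\ell/4$. Put
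$$M=M(J)=\max_J|w|,\qquad \hat w(\tau)=\frac{w(t_J+\ell\tau)}{M}\ \ (\text{if }M>0),\qquad E_h(J)=\int_{J/4}|\zeta(t+h)-\zeta(t)|^2dt .$$
Call $J$ *$\kappa$-good* if $E_h(J)\le\kappa(h+\ell^{k+1})$ for all $h>0$. Since $\zeta$ is bounded, only $h\le\ell/4$ needs attention. Therefore each of the following conditions makes $J$ $\kappa$-good, with $\kappa$ independent of $J$:
$$\int_{J/2}|D\zeta|^2dt\le C/\ell,\tag{2.1}$$
$$\int_{J/2}|\zeta-\zeta_0|^2dt\le C\ell^{k+1}\quad\text{for some $C$-Lipschitz function }\zeta_0.\tag{2.2}$$

**Lemma 2.2.** *Suppose that, for some $\kappa$ and all sufficiently short $J$:*

*(a) if $\min_J|w|\ge M/2>0$, then $J$ is $\kappa$-good;*

*(b) if $M\le\ell^{2r+1}$, then $E_{\ell/4}(J)\le\kappa\ell^2$.*

*Suppose also:*

*(c) every sequence of intervals with $\ell\to0$ and $M>0$ has a subsequence of one of two kinds. Either its intervals are $\kappa'$-good for a single $\kappa'$, or $\hat w$ converges locally uniformly on $(-1,1)\setminus Z$, with $Z$ finite, to a function $w_\infty$ whose zero set has at most countable boundary.*

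*Then, for every $\varepsilon>0$,*
$$\int_{\mathbb R}|\zeta(t+h)-\zeta(t)|^2dt\le C_\varepsilon h^{\frac{k}{k+1}-\varepsilon},\qquad0<h\le1.\tag{2.3}$$

*Proof.* Fix $\varepsilon>0$ and put $\pi(J)=\ell M$. We claim that there is $K$ such that every $J$ with $\ell\le1/K$ and $M>0$ contains at most $K$ intervals $J'$, called its successors, satisfying
$$\sum\pi(J')^\varepsilon\le\tfrac12\pi(J)^\varepsilon,\qquad E_h(J)\le K(h+\ell^{k+1})+\sum E_h(J')\quad\text{for all }h>0.\tag{2.4}$$

If not, choose $J_\nu$ for which this fails with $K=\nu$, and apply (c). Uniformly good intervals need no successors, so the second alternative occurs. Around each $\tau\in[-\frac14,\frac14]$ choose a compact interval $V_\tau\subset(-1,1)$ centred at $\tau$, as follows.

1. If $\tau\notin Z$ and $w_\infty(\tau)\ne0$, let $V_\tau$ avoid $Z$ and satisfy $\min_{V_\tau}|w_\infty|>\frac23\max_{V_\tau}|w_\infty|$.
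2. If $\tau\notin Z$ is interior to the zero set, let $V_\tau$ avoid $Z$ and lie in that set.
3. The remaining points are countable. Choose their half-lengths so that the sum of their $\varepsilon$-th powers is at most $1/4$.

Finitely many of the intervals $V_\tau/4$ cover $[-\frac14,\frac14]$. Map the corresponding $V_\tau$ into $J_\nu$, and let $\nu$ be large. The images of the first kind are $\kappa$-good by (a). For those of the second kind, $\pi(J')/\pi(J_\nu)\to0$. For those of the third kind, $\sum\pi(J')^\varepsilon\le\frac14\pi(J_\nu)^\varepsilon$. Taking the last two kinds as successors gives (2.4) with a constant independent of $\nu$. This contradiction proves the claim.

Now let $h$ be small and let $J_0$ have half-length at most $\rho=h^{1/(k+1)}$. Form successors repeatedly, stopping at $J$ when $\pi(J)\le h^{2r+2}$. By (2.4), the sum of $\pi^\varepsilon$ over this tree is at most $2\pi(J_0)^\varepsilon$. Hence there are at most $Ch^{-(2r+2)\varepsilon}$ non-terminal intervals. Each has at most $K$ successors, so a bound of the same form holds for the whole tree.

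A terminal interval satisfies $E_h(J)\le Ch$. This is clear if $\ell\le8h$. Otherwise $M(J)\le h^{2r+1}$, and $J/4$ is covered by $O(\ell/h)$ intervals $J'/4$ with $J'\subset J$ of half-length $4h$. Each of these has $E_h(J')\le16\kappa h^2$ by (b). Summing (2.4) over the tree now gives
$$E_h(J_0)\le Ch^{1-(2r+2)\varepsilon}.$$

The points of $U$ at distance at least $h$ from its ends are covered by $O(1/\rho+\log(1/h))$ such intervals $J_0/4$, on taking half-lengths $\min\{\rho,\operatorname{dist}(t_{J_0},\partial U)\}$. All other points contribute $O(h)$. Since $\varepsilon$ is arbitrary, (2.3) follows. ∎

## 3. Optimality

Let $\lambda\in\mathbb R^p$, let $y$ be a finite $\mathbb R^m$-valued measure on $I$, and let the $z^i$ be measurable functions with $z^{iT}B^iz^i\le1$. Define
$$\mathcal L_0(x)=\sum_i\lambda_i\int_I\big(f^i[x]+x^TB^iz^i\big)dt,\qquad \mathcal L_1(x)=\int_Ig[x]^Tdy,\qquad \mathcal L=\mathcal L_0+\mathcal L_1 .$$
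The equation $\mathcal L'(x)=0$ on $X$ is the weak form of the Euler equation used in [13].

**Theorem 3.1 (Kuhn-Tucker Conditions).** *If $\bar x$ is a regular efficient solution, there are $\lambda>0$ with $\sum\lambda_i=1$, a measure $y\ge0$, and measurable $z^i$ such that*
$$\mathcal L'(\bar x)=0,\qquad \int_Ig[\bar x]^Tdy=0,\tag{3.1}$$
$$z^{iT}B^iz^i\le1,\qquad \bar x^TB^iz^i=(\bar x^TB^i\bar x)^{1/2}\quad\text{a.e.},\ i\in P.\tag{3.2}$$
*If at each $t$ the gradients in $D^rx$ of the active constraints are linearly independent, then $y$ has a continuous density.*

*Proof.* Put $\alpha=1/(p\beta)$ in case 1 of Definition 2.3, and $\alpha=0$ in case 2. For feasible $x$, the numbers $d_i=F^i(x)-F^i(\bar x)$ cannot satisfy $d_i+\alpha\sum_jd_j<0$ for all $i$. In case 2 this follows from efficiency. In case 1 these inequalities would give $\min d_i=-\vartheta<0$ and $d_j<\alpha p\vartheta=\vartheta/\beta$ for all $j$, contrary to proper efficiency.

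Consequently no $\xi\in X$ satisfies both $G(\xi)<0$ and $dF^i(\xi)+\alpha\sum_jdF^j(\xi)<0$ for all $i$. Separation in $\mathbb R^p\times C(I,\mathbb R^m)$ gives a nonzero pair $(\theta,y)\ge0$ such that, with $\lambda_i=\theta_i+\alpha\sum_j\theta_j$,
$$\sum_i\lambda_i\,dF^i(\xi)+\int_IG(\xi)^Tdy\ge0\qquad(\xi\in X).$$
Taking $\xi=0$ gives the second relation in (3.1). The directions in Definition 2.3 show that $\lambda>0$, and we normalize.

Put $R^i=(B^i)^{1/2}$, and let $\Psi$ be the derivative at $\bar x$ of $\sum\lambda_i\int f^i[x]\,dt+\mathcal L_1(x)$. The last inequality says that $-\Psi(\xi)\le\sigma(R^1\xi,\dots,R^p\xi)$, where $\sigma$ is the directional derivative of $\sum\lambda_i\|v^i\|_{L^1}$ at $v^i=R^i\bar x$. By the Hahn-Banach theorem,
$$-\Psi(\xi)=\sum_i\lambda_i\int_I u^i\cdot R^i\xi\,dt,\qquad |u^i|\le1,\quad u^i\cdot R^i\bar x=|R^i\bar x|\ \text{ a.e.}$$
Take $z^i=(R^i)^+u^i$, where $^+$ denotes the pseudoinverse.

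For the last assertion, write the lower derivatives of $\xi$ in $\mathcal L'(\bar x)\xi=0$ as integrals of $D^r\xi$. The latter ranges over the continuous functions orthogonal to the polynomials of degree less than $r$. Fubini's theorem gives $g_r[\bar x]\,dy=\gamma\,dt$, where $\gamma$ is bounded, and is continuous if $y$ has no atoms. Near any instant only the constraints active at that instant carry mass, and their columns in $g_r[\bar x]$ have a continuous left inverse. So $y$ has a bounded density, and therefore a continuous one. ∎

**Remark.** A condition for a single index $j$, as in [13], does not give $\lambda>0$. For $f^1=x^2$, $f^2=x$, $B^i=0$ and $g=-1$, the efficient solution $\bar x=0$ satisfies condition 2 of Definition 2.3 for $j=1$, but (3.1) forces $\lambda_2=0$.

Call $t_0\in I$ *singular* for $\bar x$ if, for some $i$ with $B^i\not\equiv0$, the function $B^i\bar x$ and its first $r$ derivatives vanish at $t_0$. Let $k\in\{1,2,\dots,\infty\}$. We assume

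**(H₁)** each $B^i$ is $C^\infty$ and has constant rank on $I$,

and, at each singular instant $t_0$:

**(H₂)** $g[\bar x](t_0)<0$.

**(H₃)** The nonzero matrices $B^i$ with $B^i(t_0)\bar x(t_0)=0$ have the same kernel at each $t$ near $t_0$.

**(H₄)** The gradients $f^i_0,\dots,f^i_r$ are $C^{r+k}$ near $(t_0,\bar x(t_0),\dots,D^r\bar x(t_0))$. At that point the matrices $f^i_{rr}$ are positive semidefinite and their sum is positive definite.

If every nonzero $B^i$ is positive definite, then (H₃) is automatic. In that case (H₂) and (H₄) involve only the data near the points $(t,0,\dots,0)$, so they can be checked without knowing $\bar x$.

**Theorem 3.2 (Regularity of Multipliers).** *Let a feasible $\bar x$ satisfy (3.1)–(3.2) with $\lambda>0$ and $y\ge0$, and assume (H₁)–(H₄). Then, with the same $\lambda$ and $y$, the $z^i$ can be chosen bounded and such that*
$$\int_a^{b-h}|z^i(t+h)-z^i(t)|^2dt\le C_sh^{2s}\qquad(0<h<b-a)\tag{3.3}$$
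*for every $s<s_k$. In particular, $z^i\in H^s(I)$ for every $s<s_k$.*

*Proof.* The choice of $z^i$ below does not depend on $k$, so we may take $k$ finite. Put $z^i=0$ if $B^i\equiv0$. It suffices to choose the $z^i$ on a small compact neighbourhood $U$ in $I$ of each $t_0$, preserving (3.2) and the sum $\sum\lambda_iB^iz^i$. Indeed, pasting bounded functions along a finite partition adds only $O(h)$ in (3.3). Throughout, $J\subset U$ is sufficiently short, and constants do not depend on $J$.

**Step 1. Nonsingular instants.** Fix $i$ with $B^i\not\equiv0$ and put $w=B^i\bar x$. Where $w\ne0$, equality in the Schwarz inequality determines $B^iz^i$, and we take
$$z^i=\frac{(B^i)^+w}{(w^T(B^i)^+w)^{1/2}}.\tag{3.4}$$
The matrix $(B^i)^+$ is smooth by (H₁). If $w(t_0)\neq0$, then $z^i$ is $C^1$ near $t_0$.

Otherwise, as $t_0$ is nonsingular, a component of some $D^jw$ with $1\le j\le r$ is bounded away from zero on $U$. Thus $w$ has finitely many zeros in $U$. Taylor's formula shows that $M\ge c\ell^j$, and that $\hat w$ is within $o(1)$ in $C^1[-1,1]$ of a polynomial of degree at most $j$, uniformly as $\ell\to0$.

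Apply Lemma 2.2 with $\zeta=z^i$. Condition (b) is vacuous, and (c) holds with a nonzero polynomial limit. Under the assumption of (a) we have $|Dz^i|\le C/\ell$, which gives (2.1).

**Step 2. Normal form at a singular instant.** Let $P_0$ be the set of indices in (H₃). For the other indices with $B^i\not\equiv0$, use (3.4). Choose a smooth orthogonal matrix $Q(t)$ whose first $d$ columns span the common range of the $B^i$, $i\in P_0$. Write $\bar x=Q\,(w,v)$ with $w\in\mathbb R^d$. If $d=n$, everything concerning $v$ is to be omitted. The function $w$ and its first $r$ derivatives vanish at $t_0$.

The weighted square root terms with $i\in P_0$ add up to
$$N(t,w)=\sum_{i\in P_0}\lambda_i\,(w^TC^i(t)w)^{1/2},$$
with $C^i$ smooth and positive definite. Let $L$ be the sum of $\sum\lambda_if^i$ and the other weighted square root terms, written in the new variables. Near the point under consideration the $L_j$ are $C^{r+k}$ and $L_{rr}$ is positive definite.

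By (H₂), $y$ vanishes on $U$. Let $N^*(t,\cdot)$ be the dual norm of $N(t,\cdot)$, and write $x=(w,v)$. Conditions (3.1)–(3.2) give
$$\mathcal E(x):=\sum_j(-D)^jL_j[x]=-(\zeta,0),\qquad N^*(t,\zeta)\le1,\qquad \zeta\cdot w=N(t,w),\tag{3.5}$$
where $(\zeta,0)=Q^T\sum_{i\in P_0}\lambda_iB^iz^i$. In particular, $\zeta=N_w(t,w)$ where $w\ne0$.

The Hessian of $N^2$ is positive definite for $w\ne0$. Hence $N^*$ is smooth for $\zeta\ne0$, and $e=e(t,\zeta):=N^*_\zeta(t,\zeta)$ satisfies
$$N(t,e)=1,\qquad e\cdot\zeta=N^*(t,\zeta),\qquad N_w(t,e)=\zeta/N^*(t,\zeta).$$
For $i\in P_0$ choose
$$z^i=Q\left(\frac{N^*(t,\zeta)\,e}{(e^TC^ie)^{1/2}},\,0\right),$$
with $z^i=0$ when $\zeta=0$. This preserves $\sum\lambda_iB^iz^i$. It also preserves (3.2), because $e=w/N(t,w)$ where $w\ne0$. The formula is homogeneous of degree one in $\zeta$ and smooth off zero, so it is Lipschitz in $(t,\zeta)$ for bounded $\zeta$. It therefore remains to verify (a), (b) and (c) of Lemma 2.2 for $w$ and $\zeta$.

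We first note that $x\in W^{2r,\infty}(U)$. Suppose $x\in W^{r+l,\infty}$ with $0\le l<r$. Integrating (3.5) $r$ times gives $L_r[x]\in W^{l+1,\infty}$. Since $L_{rr}$ is invertible, the implicit function theorem gives $D^rx\in W^{l+1,\infty}$.

**Step 3. A linear equation on each interval.** We have
$$\mathcal E(x)=(-1)^rL_{rr}[x]D^{2r}x+\Gamma(t,x,\dots,D^{2r-1}x)$$
with $\Gamma\in C^k$. Write $\mathbf v=(v,\dots,D^{2r-1}v)$. For a curve $(0,v_0)$, the vanishing of the last $n-d$ components of $\mathcal E$ is thus an equation $D^{2r}v_0=\Phi(t,\mathbf v_0)$. Along its solutions, $\mathcal E(0,v_0)=-(\Phi_1(t,\mathbf v_0),0)$. Both $\Phi$ and $\Phi_1$ are $C^k$.

There is a solution $v_0$ on $J$ that agrees with $v$ at $2r$ equally spaced nodes and has $\|v-v_0\|_{C^{2r-1}(J)}\le C\ell$. To see this, let $T$ invert $D^{2r}$ with zero values at the nodes. By Rolle's theorem its norm from $L^\infty$ to $C^{2r-1}$ is $O(\ell)$. So the equation $v_0=v-T\big(D^{2r}v-\Phi(t,\mathbf v_0)\big)$ is solved by the contraction principle.

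Put $\varphi(t)=\Phi_1(t,\mathbf v_0(t))$. Then $\|\varphi\|_{C^k(J)}\le C$. Also $|\varphi-\varphi_*|\le C\ell$, where $\varphi_*(t)=\Phi_1(t,\mathbf v(t))$ is Lipschitz on $U$ and independent of $J$.

Let $\omega=v-v_0$ and $\xi=(w,\omega)$. Subtracting the equations for $x$ and $(0,v_0)$ gives
$$\sum_{i,j}(-D)^i(A_{ij}D^j\xi)=(\varphi-\zeta,0),\qquad A_{ij}=\int_0^1L_{ij}[(0,v_0)+\theta\xi]\,d\theta .$$
The $A_{ij}$ are uniformly bounded in $W^{r,\infty}(J)$, and $A_{rr}$ is symmetric and uniformly positive definite.

From now on use the variable $\tau\in[-1,1]$, where $t=t_J+\ell\tau$. With $a_{ij}=\ell^{2r-i-j}A_{ij}$, the equation becomes
$$\mathcal A\xi:=\sum_{i,j}(-D)^i(a_{ij}D^j\xi)=\ell^{2r}(\varphi-\zeta,0).\tag{3.6}$$
Let $A=A_{rr}(t_J)$. The function $a_{rr}-A$ and all other $a_{ij}$ are $O(\ell)$ in $W^{r,\infty}(-1,1)$. Leibniz' rule therefore gives
$$\mathcal A\xi=(-1)^rA\,D^{2r}\xi+\sum_{l=0}^{2r}D^l(b_l\xi),\qquad\|b_l\|_\infty\le C\ell.\tag{3.7}$$

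Integrate the last $n-d$ rows of (3.6) $2r$ times. By (3.7), $\omega$ differs from a polynomial of degree less than $2r$ by $O(M+\ell\|\omega\|_\infty)$. Since $\omega$ vanishes at the nodes, that polynomial obeys the same bound. Hence
$$\|\xi\|_\infty\le CM.\tag{3.8}$$

**Step 4. Two estimates.** Let $\tilde\varphi$ be the Taylor polynomial of $\varphi$ of degree $k-1$ at $t_J$, so that $|\varphi-\tilde\varphi|\le C\ell^k$. Put
$$\mu=M/\ell^{2r},\qquad \delta=1-N^*(t,\tilde\varphi),\qquad\Delta=\max_J|\delta| .$$
The function $\delta$ is uniformly Lipschitz in $t$. If $\min_J\delta\le\frac12$, then $\tilde\varphi$ stays away from zero. In that case $\delta$, $e=e(t,\tilde\varphi)$ and $\zeta_0=N_w(t,e)$ have uniformly bounded $t$-derivatives of each order. If $\min_J\delta>\frac12$, then $\delta$ is within $C\ell\Delta$ of a constant. In both cases,
$$\delta\text{ is within }C(\ell^k+\ell\Delta)\text{ of a polynomial of degree less than }k.\tag{3.9}$$

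By (3.5),
$$(\zeta-\varphi)\cdot w\ge(\delta-C\ell^k)\,N(t,w).\tag{3.10}$$
For $M>0$ put $\hat\xi=\xi/M$, and test (3.6) with $\chi^{2r}\hat\xi$. Lemma 2.1, (3.8) and (3.10) give the first estimate:
$$c\|\hat\xi\|_\chi^2+\frac1\mu\int\chi^{2r}(\delta-C\ell^k)N(t,\hat w)\,d\tau\le C_\chi .\tag{3.11}$$

Next suppose that $\min_J\delta\le\frac12$. For every $u\in\mathbb R^d$,
$$\zeta\cdot(e+u)\le N(t,e+u)\le1+\zeta_0\cdot u+C|u|^2 .$$
Taking $u=(\zeta-\zeta_0)/(2C)$ gives $1-e\cdot\zeta\ge c|\zeta-\zeta_0|^2$. Since $e\cdot\tilde\varphi=1-\delta$, we obtain
$$e\cdot(\varphi-\zeta)\ge c|\zeta-\zeta_0|^2-\delta-C\ell^k.\tag{3.12}$$
Test (3.6) with $(\chi e,0)$, and use (3.7) and (3.8). This gives the second estimate, valid also when $M=0$:
$$\int\chi\,\big(c|\zeta-\zeta_0|^2-\delta\big)\,d\tau\le C_\chi(\mu+\ell^k).\tag{3.13}$$
By (2.2), it follows that
$$\text{intervals with }\mu+\Delta\le C\ell^k\text{ are uniformly good.}\tag{3.14}$$

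**Step 5. Condition (b).** Suppose $\mu\le\ell$. The function $\delta_*=1-N^*(t,\varphi_*)$ is Lipschitz on $U$, and $|\delta-\delta_*|\le C\ell$ on every short interval of half-length $\ell$. Let $C_1$ be a large constant, fixed below.

If $\delta_*(t_J)\le C_1\ell$, then (3.13) gives $\int_{J/2}|\zeta-\zeta_0|^2dt\le C\ell^2$. Hence $E_{\ell/4}(J)\le C\ell^2$.

Suppose $\delta_*(t_J)>C_1\ell$. For $C_1$ large and any $J'\subset J$, the factor $\delta-C\ell^k$ in (3.11), formed for $J'$, is at least $C_1\ell/2$. If $0<\mu(J')\le4^r\ell$, then the rescaled function belonging to $J'$ satisfies
$$\|\hat w\|_{H^1(-1/2,1/2)}\le C,\qquad\|\hat w\|_{L^1(-1/2,1/2)}\le C/C_1,$$
with $C$ independent of $C_1$. Fix $C_1$ so large that these bounds imply $|\hat w|\le4^{-r}$ on $[-\frac12,\frac12]$. Then $\mu(J'/2)\le\mu(J')$, which is also true when $\mu(J')=0$.

Iterate this inequality, starting from the interval of half-length $\ell/2$ centred at any $t\in J/2$. We get $w(t)=0$. Thus $M(J/2)=0$. By (3.8) and (3.6) applied to $J/2$, the function $\zeta$ agrees there with the corresponding $\varphi$, which is uniformly Lipschitz. So (b) holds in this case too.

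**Step 6. Large $\Delta$, and condition (a).** Consider a sequence of intervals with $\ell\to0$, $M>0$ and $\Delta/(\mu+\ell^k)\to\infty$. By (3.9), a subsequence of $\delta/\Delta$ converges uniformly to a nonzero polynomial $q$.

If $q$ were negative somewhere, (3.13) with a cutoff supported there would give $\Delta\le C(\mu+\ell^k)$. So $q>0$ outside a finite set $Z$. For cutoffs supported off $Z$, (3.11) bounds $\|\hat\xi\|_\chi$ and gives $\int\chi^{2r}|\hat w|\le C\mu/\Delta\to0$. Hence $\hat w\to0$ locally uniformly on $(-1,1)\setminus Z$. This proves (c) for such sequences.

It also shows that all sufficiently short intervals with $\min_J|w|\ge M/2>0$ satisfy $\Delta\le C(\mu+\ell^k)$, with one constant $C$. Take such an interval. If $\mu\le\ell^k$, it is good by (3.14). If $\mu>\ell^k$, then (3.11) bounds $\hat w$ in $H^1(-\frac12,\frac12)$. Since $\zeta=N_w(t,\hat w)$ and $|\hat w|\ge\frac12$, we obtain (2.1). This proves (a).

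**Step 7. Condition (c).** In view of Step 6 and (3.14), it remains to treat sequences with $\Delta\le C\mu$ and $\ell^k/\mu\to0$. By (3.9) and (3.11), we may pass to a subsequence along which:

- $\delta/\mu$ converges uniformly to a polynomial $q$, possibly zero;
- $\hat\xi$ converges to $\xi_\infty=(w_\infty,\omega_\infty)$ weakly in $H^r_{\rm loc}$ and strongly in $C^{r-1}_{\rm loc}$;
- $A\to A_\infty$ and $t_J\to t_1$.

The last $n-d$ components of $A_\infty D^{2r}\xi_\infty$ vanish. Therefore
$$A_\infty D^{2r}\xi_\infty=(SD^{2r}w_\infty,0),$$
where $S$ is a Schur complement of $A_\infty$ and is positive definite.

Test (3.6) with $\chi\hat\xi$. By (3.10) and weak lower semicontinuity,
$$\int D^r(\chi w_\infty)\cdot SD^rw_\infty=\int D^r(\chi\xi_\infty)\cdot A_\infty D^r\xi_\infty\le-\int\chi\,q\,N(t_1,w_\infty).\tag{3.15}$$
Let $V$ be a component of $(-1,1)\setminus\{q=0\}$, or the whole interval if $q\equiv0$. There are finitely many such $V$.

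Suppose $q\ge0$ on $V$, and let $\tau_1<\tau_2$ be non-isolated zeros of $w_\infty$ in $V$. By Rolle's theorem, the derivatives of $w_\infty$ of order less than $r$ vanish at both points. Choose cutoffs $\chi_\sigma$ supported in $(\tau_1,\tau_2)$, equal to one on $[\tau_1+\sigma,\tau_2-\sigma]$, with $D^j\chi_\sigma=O(\sigma^{-j})$. Poincaré's inequality on the two end pieces gives $\chi_\sigma w_\infty\to w_\infty$ in $H^r(\tau_1,\tau_2)$. Then (3.15) yields
$$\int_{\tau_1}^{\tau_2}D^rw_\infty\cdot SD^rw_\infty\le0,$$
so $w_\infty=0$ on $[\tau_1,\tau_2]$. Thus the non-isolated zeros in $V$ form an interval. The boundary of the zero set in $V$ consists of isolated zeros and at most two further points, so it is at most countable.

Suppose $q<0$ on $V$. Then (3.12) applies, and along a subsequence $e$ converges in $C^{2r}[-1,1]$ to a constant $e_\infty$. Testing (3.6) with $(\chi e,0)$ gives, in the limit,
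$$(-1)^rD^{2r}(e_\infty\cdot Sw_\infty)\ge-q>0\quad\text{on }V$$
in the sense of distributions. After mollifying and passing to the limit, we see that every divided difference of order $2r$ of $(-1)^re_\infty\cdot Sw_\infty$ at distinct points of $V$ is positive. Hence $w_\infty$ has at most $2r$ zeros in $V$.

This proves (c). Lemma 2.2 now gives (3.3), since $2s_k=k/(k+1)$. ∎

## 4. Wolfe Type Vector Duality

We take the Wolfe dual of [13], written for order $r$, with measurable $z^i$ and a measure $y$.

**(WD)** Maximize $W=(W^1,\dots,W^p)$, where
$$W^i=\int_I\big(f^i[u]+u^TB^iz^i\big)dt+\int_Ig[u]^Tdy,$$
subject to
$$u\in X,\quad\mathcal L'(u)=0,\quad z^{iT}B^iz^i\le1\ \ (i\in P),\quad y\ge0,\quad\lambda>0,\quad\sum_i\lambda_i=1.\tag{4.1}$$

**Theorem 4.1 (Weak Duality).** *Suppose that $\mathcal L$ is pseudoinvex for every feasible point of (WD). Then no feasible value $F(x)$ of (VP) dominates a feasible value $W$ of (WD).*

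*Proof.* Since $\mathcal L'(u)=0$, pseudoinvexity gives $\mathcal L(x)\ge\mathcal L(u)=\lambda^TW$. The Schwarz inequality and $g[x]\le0$ give $\lambda^TF(x)\ge\mathcal L(x)$. As $\lambda>0$, the result follows. ∎

**Theorem 4.2 (Strong Duality).** *Let $\bar x$ be a regular efficient solution of (VP) satisfying (H₁)–(H₄). Then (WD) has a feasible point $(\bar x,\lambda,y,z^1,\dots,z^p)$ with $W=F(\bar x)$ and*
$$z^i\in L^\infty(I)\cap H^s(I)\qquad\text{for all }s<s_k,\ i\in P.$$
*If at each $t$ the active constraints have linearly independent gradients in $D^rx$, then $y$ has a continuous density. If the hypothesis of Theorem 4.1 holds, this point is efficient for (WD).*

*Proof.* Take the multipliers given by Theorems 3.1 and 3.2. Relations (3.1)–(3.2) give feasibility and $W=F(\bar x)$. A dual value $W'\ge W$ with $W'\ne W$ would be dominated by $F(\bar x)$, contrary to Theorem 4.1. ∎

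**Theorem 4.3 (Sharpness).** *Let $r\ge2$, $p\ge1$ and $1\le k\le\infty$. There is a problem (VP) with $n=1$, $B^i=1$ and strictly convex objectives, and a solution $\bar x$ satisfying all hypotheses of Theorem 4.2, with the following property. At every feasible point of (WD) with $W=F(\bar x)$, the function $\sum\lambda_iz^i$ has infinitely many jumps of height $2$, and it lies in no $H^s(I)$ with $s>s_k$ or $s=\frac12$. For $k=\infty$ all data are $C^\infty$.*

*Proof.* For $0<\varepsilon<\frac14$, let $\Theta$ solve
$$(-1)^rD^{2r}\Theta=(2\varepsilon)^{-1}\mathbf 1_{(-\varepsilon,\varepsilon)},\qquad D^j\Theta(0)=0\quad(0\le j<2r).$$
Then $\Theta$ is even and $|D^{2r-1}\Theta|\le\frac12$. Since $r\ge2$, we get $|D^2\Theta|\le\frac12$ on $[-1,1]$. Hence
$$Y(\tau)=\tau^2+\Theta(\tau)-\varepsilon^2-\Theta(\varepsilon)$$
is strictly convex on $[-1,1]$ and is negative there exactly on $(-\varepsilon,\varepsilon)$.

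Fix a cutoff $\chi$ equal to one on $[-\frac12,\frac12]$, and put $Y_\varepsilon=\chi Y$. On each side of $[-\varepsilon,\varepsilon]$, the function $Y$ is a polynomial of degree less than $2r$ with coefficients bounded independently of $\varepsilon$. Therefore
$$(-1)^rD^{2r}Y_\varepsilon=(2\varepsilon)^{-1}\mathbf 1_{(-\varepsilon,\varepsilon)}+R_\varepsilon,$$
where $R_\varepsilon\in C_c^\infty(-1,1)$ is bounded in every $C^l$, uniformly in $\varepsilon$.

Let $I=[0,1]$. For $j\ge3$ choose disjoint intervals $[t_j-\ell_j,t_j+\ell_j]\subset[\frac14,\frac34]$ with $\ell_j=c/(j\log^2j)$ and $c$ small. Put $\varepsilon_j=\ell_j^k/\log j$ if $k<\infty$, and $\varepsilon_j=2^{-j}$ if $k=\infty$. With $S_j=(t_j-\varepsilon_j\ell_j,\,t_j+\varepsilon_j\ell_j)$, define
$$\bar x=\sum_j4\varepsilon_j\ell_j^{2r}\,Y_{\varepsilon_j}\Big(\frac{t-t_j}{\ell_j}\Big),\qquad \varphi=1+\sum_j4\varepsilon_jR_{\varepsilon_j}\Big(\frac{t-t_j}{\ell_j}\Big),\qquad \bar z=1-2\sum_j\mathbf 1_{S_j}.$$
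The terms in the series for $\varphi$ have disjoint supports and tend to zero in $C^k$, so $\varphi\in C^k$. Moreover $\bar x\in X\cap W^{2r,\infty}$, and
$$(-1)^rD^{2r}\bar x+\bar z=\varphi,\qquad\bar x\,\bar z=|\bar x|.$$

Choose $\psi\in C^{r+k}$ with $(-1)^rD^r\psi=\varphi$. Set $g=-1$, $B^i=1$ and $f^i=\frac12(D^rx)^2-\psi D^rx$ for all $i$. The last display shows that $\bar x$ minimizes the common strictly convex objective. So $\bar x$ is properly efficient, and all hypotheses of Theorem 4.2 hold.

Let $(u,\lambda,y,z)$ be dual feasible with $W=F(\bar x)$. Then $u$ is the unique minimizer of $\mathcal L_0$, and
$$\lambda^TW\le\mathcal L_0(u)\le\mathcal L_0(\bar x)\le\lambda^TF(\bar x).$$
Thus $u=\bar x$, and the Euler equation gives $\sum\lambda_iz^i=\bar z$ almost everywhere.

Pair each $S_j$ with an adjacent interval of the same length. This shows that the squared $H^s$ seminorm of $\bar z$ is at least $c_s\sum_j(\varepsilon_j\ell_j)^{1-2s}$. The series diverges for $s\ge\frac12$. For finite $k$ it also diverges when $(k+1)(1-2s)<1$, that is, when $s>s_k$. ∎

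For $r=2$, $p=1$ and $k=\infty$, this is a smooth convex problem with an inactive constraint and no piecewise smooth multiplier $z$. It contradicts the assertion of [13] recalled in the introduction.

**Remarks.** Neither (H₂) nor (H₃) can be omitted, even if one asks only for some $s>0$. On $I=[0,1]$, let $\gamma$ be a sum of smooth bumps of alternating sign. Let the bumps be nonzero exactly on adjacent open intervals of lengths $c/(j\log^2j)$ inside $[\frac14,\frac34]$. Choose their heights so small that $\gamma$ and $|\gamma|$ are $C^\infty$. The seminorm estimate above shows that a function equal to $\operatorname{sign}\gamma$ on $\{\gamma\ne0\}$ lies in no $H^s$ with $s>0$.

1. Take $n=p=1$, $B=1$, $f=\frac12(D^rx-D^r\gamma)^2+x$ and $g=\gamma-\psi-x$. Here $\psi\ge0$ is smooth, vanishes on $[\frac14,\frac34]$, and is positive at $0$ and $1$. Since $x+|x|$ is nonnegative and nondecreasing, $\bar x=\gamma$ is optimal. It is regular, with $\xi=t^r(1-t)^r$. Only (H₂) fails, and (3.2) forces $z=\operatorname{sign}\gamma$ on $\{\gamma\ne0\}$.

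2. Take $n=p=2$, $g=-1$ and $B^{1,2}=(1,\pm\gamma)^T(1,\pm\gamma)$. Let $\bar x=(0,\psi)$, where $\psi\in C_c^\infty(0,1)$ equals one on $[\frac14,\frac34]$, and let $f^1=f^2=\frac12|D^rx-D^r\bar x|^2-|\gamma|x_2$. Then $F^1+F^2\ge0$ with equality at $\bar x$, so $\bar x$ is properly efficient and regular. Only (H₃) fails, and the first component of $B^1z^1$ must equal $\operatorname{sign}\gamma$ on $\{\gamma\ne0\}$.

## 5. Mond-Weir Type Duality

The second dual is

**(M-WD)** Maximize $V=(V^1,\dots,V^p)$, where $V^i=\int_I(f^i[u]+u^TB^iz^i)\,dt$, subject to (4.1) and $\int_Ig[u]^Tdy\ge0$.

**Theorem 5.1 (Weak Duality).** *Suppose that, for every feasible point of (M-WD), $\mathcal L_0$ is pseudoinvex and $\mathcal L_1$ is quasi-invex with respect to the same $\eta$. Then no feasible value $F(x)$ dominates a feasible value $V$.*

*Proof.* We have $\mathcal L_1(x)\le0\le\mathcal L_1(u)$, so $\mathcal L_1'(u)\eta\le0$. Then (4.1) gives $\mathcal L_0'(u)\eta\ge0$. Hence $\lambda^TF(x)\ge\mathcal L_0(x)\ge\mathcal L_0(u)=\lambda^TV$. ∎

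**Theorem 5.2 (Strong Duality).** *Let $\bar x$ be a regular efficient solution satisfying (H₁)–(H₄). Then (M-WD) has a feasible point with $u=\bar x$, $V=F(\bar x)$ and $z^i\in L^\infty(I)\cap H^s(I)$ for all $s<s_k$. This point is efficient under the hypothesis of Theorem 5.1. The sharpness statement of Theorem 4.3 holds for (M-WD) as well.*

*Proof.* The point in Theorem 4.2 has $\int g[\bar x]^Tdy=0$. It is therefore feasible for (M-WD), with $V=W$. Efficiency follows from Theorem 5.1. In the example of Theorem 4.3 we have $g=-1$, so every feasible point of (M-WD) has $y=0$ and is feasible for (WD) with the same value. ∎

## 6. Related Problems

**Natural boundary values.** Replace $X$ by $C^r(I,\mathbb R^n)$ in the primal and in both duals. The equation $\mathcal L'(u)=0$ then includes the transversality conditions. Theorem 3.1 has the same proof, with no orthogonality restriction on $D^r\xi$. The proof of Theorem 3.2 uses no boundary conditions. Hence Theorems 4.1, 4.2 and 5.1, and the existence and efficiency assertions of Theorem 5.2, remain valid.

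**A tracking problem of Fuller type.** Let $\psi\in C^{r+k}(I,\mathbb R^n)$, and consider
$$\text{Minimize }\ \tfrac12\int_I|v-\psi|^2dt\quad\text{subject to}\quad D^rv=z,\quad|z(t)|\le1,$$
with $v(a),\dots,D^{r-1}v(a)$ prescribed and $|\cdot|$ the Euclidean norm. *The optimal control $z$ belongs to $H^s(I)$ for every $s<s_k$.*

To see this, define $x$ by $D^rx=(-1)^{r+1}(v-\psi)$ and $D^jx(b)=0$ for $j<r$. Integrating the first order optimality inequality by parts gives $\int x\cdot(\tilde z-z)\,dt\le0$ for all admissible $\tilde z$. Hence $x\cdot z=|x|$. Also, $(x,z)$ satisfies the Euler equation with $p=1$, $B$ the identity, and
$$f=\tfrac12|D^rx|^2+(-1)^{r+1}\psi\cdot D^rx .$$
The proof of Theorem 3.2 applies and leaves $z$ unchanged.

## 7. Conclusion

For problems of order at least two, strong Wolfe and Mond-Weir duality can fail within the class of piecewise smooth multipliers. At regular efficient solutions satisfying (H₁)–(H₄), it holds with square root multipliers in $H^s$ for all $s<k/(2k+2)$, and no larger threshold is possible. For $C^\infty$ data the exact range is $s<1/2$, the same as for a function with a single jump.

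We have not decided whether the endpoint $s=s_k$ is attained for finite $k$. It would also be of interest to weaken (H₃) to a transversality condition on distinct kernels.
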